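# Complexity of the Multicut problem and of its partial versions in graphs of bounded treewidth, for every hereditary class of demand graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multicut problem asks for a cheapest set of edges of an undirected graph $G$ that separates the two ends of every edge of a demand graph $H$. In Partial Multicut, only a given number of demands must be separated, and in its generalized version the demands carry profits. Bentz and Le Bodic studied these problems when $tw(G+H)$ or $tw(G+\bar H)$ is bounded, which restricts the way $H$ is laid over $G$. We ask which demand graphs are easy wherever their vertices are placed, and we classify the three problems w.r.t. $tw(G)$ for every hereditary class of demand graphs. The answer involves the nine minimal classes of unbounded neighborhood diversity. We prove that Multicut is FPT if eight specific ones among them are excluded, and **W[1]**-hard otherwise. The harmless ninth class is generated by two cliques joined by a perfect matching. We also prove that Partial Multicut is polynomial-time solvable for each fixed treewidth if all nine are excluded, and **NP**-hard in unweighted trees otherwise. In particular, if $\bar H$ has maximum degree one, then Multicut is in **XP** but **W[1]**-hard, while Partial Multicut is **NP**-hard in trees.

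*Keywords:* multicut, partial multicut, graphs of bounded treewidth, hereditary classes

## 1. Introduction

A cut problem involves two graphs: the network to be cut, and the graph recording which pairs of vertices must be separated. Making the network simple is not enough to make the problem easy, so it is natural to ask what else must be required of the second graph.

In the Multicut problem (MC), the input is an undirected graph $G=(V,E)$ on $n$ vertices, with weights $w:E\to\mathbb Z^+$, and a *demand graph* $H=(V_H,S)$ with $V_H\subseteq V$. The vertices of $H$ are the *terminals* and its edges are the *demands*. We seek a set of edges of $G$ of minimum weight whose removal disconnects the ends of every demand. In Partial Multicut (PMC), it suffices to disconnect $P$ demands. In Generalized Partial Multicut (GPMC), the demands have positive integer profits, and those disconnected must have total profit at least $P$.

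MC is **APX**-hard in stars [8], and FPT w.r.t. $tw(G+H)$ [9]. Bentz and Le Bodic [3] extended the latter result to PMC, and gave an FPTAS for GPMC when $tw(G+H)$ is bounded. They showed that bounding $tw(G)$ and $tw(H)$ separately does not help, and that PMC is polynomial-time solvable when $tw(G+\bar H)$ is bounded. The fourth combination, $tw(G)+tw(\bar H)$, is absent from their study. They also asked for further cases in which MC and PMC behave differently.

Restrictions on $H$ alone have been considered for MC. Chekuri and Madan [4] obtained a 2-approximation in general graphs when $H$ has no large induced matching. Focke et al. [7] classified demand graphs for networks embedded in surfaces, w.r.t. the genus and the number of terminals. For trees, Atalig et al. [1] recently gave exact algorithms when $H$ has bounded neighborhood diversity or bounded split complexity, unifying earlier results on complete multipartite graphs and unions of few cliques. We know of no classification w.r.t. treewidth, and of none for PMC.

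In this paper, $H$ is taken from a *hereditary* class $\mathcal H$, i.e., a class closed under induced subgraphs, and may be placed on $G$ arbitrarily. Let $\bowtie$ be one of the relations $=,\ne,<$, and let $\sigma\in\{0,1,2\}$. The *pattern* $(\bowtie,\sigma)$ *of order* $t$ is the following graph on $A=\{a_1,\dots,a_t\}$ and $B=\{b_1,\dots,b_t\}$:

- $a_ib_j$ is an edge iff $i\bowtie j$;
- $A$ is a clique if $\sigma\ge1$, and an independent set otherwise;
- $B$ is a clique if $\sigma=2$, and an independent set otherwise.

Making only $B$ a clique gives nothing new, as one sees by exchanging $a_i$ and $b_{t+1-i}$. We call $(=,0)$ the *matching*, $(=,1)$ the *spider* and $(=,2)$ the *prism*. A class *contains* a pattern if it contains this pattern of every order.

**Theorem 1.** *For every hereditary class $\mathcal H$, the complexity of MC, PMC and GPMC with $H\in\mathcal H$ is given by the first row of Table 1 whose condition holds. Here FPT, **XP** and **W[1]** refer to the parameter $tw(G)$, and the FPTAS is for each fixed $tw(G)$. The **NP**- and **APX**-hardness results hold in trees of height at most 2. All hardness results, except the weak one, hold with unit weights.*

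| | Condition on $\mathcal H$ | MC | PMC | GPMC |
|---|---|---|---|---|
| 1 | bounded number of edges | FPT | FPT | FPT |
| 2 | bounded matching number | FPT | FPT | weakly **NP**-hard, FPTAS |
| 3 | bounded neighborhood diversity | FPT | **XP**, **W[1]**-hard | **APX**-hard |
| 4 | contains no pattern but the prism | FPT | **NP**-hard | **APX**-hard |
| 5 | does not contain the matching | **XP**, **W[1]**-hard | **NP**-hard | **APX**-hard |
| 6 | contains the matching | **APX**-hard | **APX**-hard | **APX**-hard |

Table 1: The six types of hereditary classes. Each of conditions 1–4 implies the next one.

Rows 1, 2 and 6 and the GPMC column follow readily from the results and arguments of [3]. The **XP** algorithm of row 5 follows from a reduction in [4]. Our main contributions are the FPT boundary for MC (Sections 2.2 and 2.3) and the polynomial-time boundary for PMC (Sections 3.1 and 3.3).

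We close this section with some notation. We use nice tree decompositions $(\{X_i\},T)$, with introduce, forget and join nodes, and with empty bags at the root and at the leaves. One with bags of size at most $k=2tw(G)+2$ can be found in time $2^{O(tw(G))}n^{O(1)}$ [13]. Polynomial factors in running times may also depend on the encoding length of the weights. For disjoint sets $C,D$ of terminals, $e(C,D)$ is the number of demands between them, and $N(C)$ is the set of neighbors of $C$ in $H$.

Two terminals are *twins* if every other terminal is adjacent to both or to neither. The *neighborhood diversity* $nd(H)$ is the number of classes of twins. We use two Ramsey-type results, for which we refer to Lozin [14, Theorems 8 and 11]:

- **(R1)** A hereditary class has unbounded matching number iff it contains all matchings, all cliques or all complete bipartite graphs.
- **(R2)** A hereditary class has unbounded neighborhood diversity iff it contains one of the nine patterns.

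## 2. MC with $H$ in a hereditary class

MC with unit weights is **APX**-hard in trees of height 2 when $H$ is a matching [3, Theorem 1]. In Section 2.1, we observe that the matching is the only obstacle to an **XP** algorithm. In Section 2.2, we give an FPT algorithm when the prism is the only pattern allowed. In Section 2.3, we show that each of the seven remaining patterns makes the problem **W[1]**-hard.

### 2.1. An XP algorithm for MC without large induced matchings

If $H$ has no induced matching with $t$ edges, then it has $n^{O(t)}$ maximal independent sets, which can be listed in time $n^{O(t)}$ [2]. Following [4], label each vertex of $G$ with one of these sets, so that each terminal belongs to its own label. The edges whose ends have different labels form a multicut. Conversely, the terminals of each component left by a multicut form an independent set, which extends to a label. A cheapest labeling is found by the standard dynamic program that tabulates the labelings of each bag. This yields:

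**Proposition 1.** *If $H$ has no induced matching with $t$ edges, then MC can be solved in time $n^{O(t(tw(G)+1))}$.*

### 2.2. An FPT algorithm for MC when the prism is the only large pattern

We first describe a dynamic program that applies to both MC and PMC. We then show how to keep its tables small.

*Colorings.* Add edges of weight 0 to $G$ so that every bag becomes a clique. This does not change the optimum. A coloring $c:V\to[k]$ defines a solution, namely its bichromatic edges. Let $w(c)$ be their weight, and let $u(c)$ be the number of demands lying inside a monochromatic component. We call $c$ *feasible* if $u(c)=0$ (for MC) or $u(c)\le|S|-P$ (for PMC). As in [3, Lemma 4], $k$ colors suffice: contracting the components left by any solution gives a minor of treewidth less than $k$, which has a proper $k$-coloring.

For a node $i$, let $V_i$ be the union of the bags of its subtree, and put $Y_i=V_i\setminus X_i$ and $Z_i=V\setminus V_i$. Let $c$ be a coloring of $V_i$, and let $d$ be a coloring of $X_i\cup Z_i$ that agrees with $c$ on $X_i$. We evaluate $w(c)$ and $u(c)$ in $G[V_i]$.

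Since $X_i$ is a clique, at most one component of $c$ of each color $s$ meets $X_i$. Let $C_s(c)$ be the set of terminals of $Y_i$ in this component, or $\emptyset$ if there is no such component. Define $D_s(d)\subseteq Z_i$ in the same way. Then

$$w(c\cup d)=w(c)+w'(d),\qquad u(c\cup d)=u(c)+u'(d)+\sum_{s=1}^k e\big(C_s(c),D_s(d)\big),\tag{1}$$

where $w'(d)$ and $u'(d)$ are nonnegative and depend only on $d$. Indeed, $X_i$ separates $Y_i$ from $Z_i$. A monochromatic path that leaves one side and comes back can be shortened by an edge of $X_i$. Hence only the demands between $Y_i$ and $Z_i$ depend on both colorings, and the sum counts those that are not disconnected.

*Sufficient families.* A family of colorings of $V_i$ is *sufficient* if, for every feasible coloring $f$ of $V$, it has a member $c$ with the following property: $c$ agrees with $f$ on $X_i$, and replacing $f$ by $c$ on $V_i$ gives a feasible coloring of weight at most $w(f)$. From sufficient families at the children of $i$, we form a family of *candidates*:

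- if $i$ is a leaf, the empty coloring;
- if $i$ is a forget node, the family of its child;
- if $i$ is an introduce node, all extensions of the members of the family of its child;
- if $i$ is a join node, all unions of two colorings, one from each child, that agree on $X_i$.

Performing the replacements at the children one after the other shows that the candidates form a sufficient family. At the root, a cheapest feasible member of a sufficient family is optimal. It remains to prune the candidates at each node, preserving sufficiency.

*Two lemmas.* In the rest of this subsection, we consider MC, and we assume that $H$ has no induced pattern of order $t$, except possibly the prism. The integers $\rho$ and $\ell$ below are computable from $t$ alone.

**Lemma 2.** *There is an integer $\rho$ such that every independent set $I$ of $H$ has a subset $I'$ with $|I'|\le\rho$ and $N(I')=N(I)$.*

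*Proof.* Let $I'\subseteq I$ be minimal with $N(I')=N(I)$. Each $x\in I'$ has a neighbor $y_x$ adjacent to no other vertex of $I'$. The vertices $y_x$ are distinct and lie outside $I$. If $|I'|$ is at least the Ramsey number $R(t,t)$, then $t$ of them form a clique or an independent set. Together with the corresponding vertices of $I'$, they induce a spider or a matching of order $t$, a contradiction. □

**Lemma 3.** *There is an integer $\ell$ for which no sequence $(C_1,D_1),\dots,(C_\ell,D_\ell)$ of pairs of sets of terminals satisfies all the following conditions:*

1. *each $C_j$ is independent, each $D_j$ has size at most $\rho$, and $\bigcup_jC_j$ is disjoint from $\bigcup_jD_j$;*
2. *$e(C_j,D_j)=0$ for all $j$, and $e(C_j,D_{j'})>0$ for all $j<j'$.*

*Proof.* Take a long such sequence. By Lemma 2, we may assume that $|C_j|\le\rho$ for all $j$. Number the elements of each set. Color each pair $j<j'$ by some $(x,y)\in[\rho]^2$ such that the $x$-th element of $C_j$ is adjacent to the $y$-th element of $D_{j'}$.

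By Ramsey's theorem, there is a long subsequence of constant color. After discarding its first and last terms, we obtain vertices $a_j\in C_j$ and $b_j\in D_j$ such that $a_jb_j\notin S$, and $a_jb_{j'}\in S$ for $j<j'$. These vertices are all distinct: for $j<j'$, the vertex $b_{j'}$ distinguishes $a_j$ from $a_{j'}$, and $a_j$ distinguishes $b_j$ from $b_{j'}$.

Now color each pair $j<j'$ according to which of $a_ja_{j'}$, $b_jb_{j'}$ and $a_{j'}b_j$ are demands. A monochromatic set of $t$ indices induces a pattern with relation $\ne$ or $<$, a contradiction. □

Sequences of this kind are the *semi-ladders* that Fabiański et al. [5] use to bound the number of rounds of their progressive algorithms. We use them to bound the depth of a search tree, in the spirit of Monien's representative families [15].

*Pruning.* Fix a node $i$ and a coloring of $X_i$. Let $\mathcal A$ be the set of candidates $c$ that extend this coloring and satisfy $u(c)=0$. For $c\in\mathcal A$, each set $C_s(c)$ is independent. We call the following procedure with $k$ empty lists.

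> **Algorithm 1.** Select$(L_1,\dots,L_k)$
>
> 1. Call $c\in\mathcal A$ *eligible* if, for each color $s$, there is a set $D$ of at most $\rho$ terminals of $Z_i$ such that $e(C_s(c),D)=0$, and $e(C,D)>0$ for all $C\in L_s$.
> 2. If no candidate is eligible, return. Otherwise, keep an eligible $c$ of minimum weight.
> 3. For each color $s$, call Select with $C_s(c)$ appended to $L_s$ and the other lists unchanged.

The family at node $i$ consists of the colorings kept, over all colorings of $X_i$.

*Running time.* Whenever a set is appended to $L_s$, Step 1 provides a set $D$ to go with it. The pairs obtained along one list satisfy the conditions of Lemma 3, so every list has length less than $\ell$. The recursion therefore has depth less than $k\ell$, and there are at most $(k+1)^{k\ell}$ calls.

To test eligibility for color $s$, consider each terminal of $Z_i$ with no neighbor in $C_s(c)$, and record the members of $L_s$ in which it has a neighbor. There are at most $2^\ell$ different records, and we check whether at most $\rho$ of them cover $L_s$.

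Each node thus keeps at most $k^k(k+1)^{k\ell}$ colorings. The total time is $2^{O(k\log k)}n^{O(1)}$, where only the constant in the first exponent depends on $t$.

*Proof of correctness.* Let $c^*$ be a candidate, and let $d$ be such that $c^*\cup d$ is feasible. We must find a kept coloring $c$ that agrees with $d$ on $X_i$, such that $w(c)\le w(c^*)$ and $c\cup d$ is feasible.

By (1), we have $u(c^*)=u'(d)=0$ and $e(C_s(c^*),D_s(d))=0$ for all $s$. Each $D_s(d)$ is independent, so Lemma 2 gives a subset $D_s^*$ of size at most $\rho$ with the same neighborhood.

We follow a branch of the recursion along which $e(C,D_s^*)>0$ for every $s$ and every $C\in L_s$. This holds at the first call. At any call where it holds, the sets $D_s^*$ show that $c^*$ is eligible, so some $c$ with $w(c)\le w(c^*)$ is kept. If $e(C_s(c),D_s^*)=0$ for all $s$, then also $e(C_s(c),D_s(d))=0$ for all $s$, and $c\cup d$ is feasible by (1). Otherwise, we move to the recursive call for a color $s$ with $e(C_s(c),D_s^*)>0$, which preserves the invariant. As the recursion is finite, the first case eventually occurs.

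**Theorem 4.** *Fix $t$. If $H$ has no induced pattern of order $t$ other than the prism, then MC can be solved in time $2^{O(k\log k)}n^{O(1)}$, where $k=2tw(G)+2$. The degree of the polynomial does not depend on $t$.*

For example, Theorem 4 applies with $t=7$ when $H$ consists of two cliques joined by an arbitrary $C_4$-free bipartite graph. Such a graph has no independent set of size 3. Moreover, in a copy of $(\ne,2)$ or $(<,2)$ of order 7, four of the non-edges $a_ib_i$ would have $a_i$ in the same clique, which would give a $C_4$ between the two cliques.

### 2.3. W[1]-hardness of MC with any of the seven other patterns

The difficulty is that a terminal occurs only once in $G$, and that a pattern can at best compare two indices. We first express Multicolored Clique by a formula of small treewidth together with a few comparisons. We then translate the formula into a cut problem, and let the pattern perform the comparisons.

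**Theorem 5.** *If $\mathcal H$ is hereditary and contains a pattern other than the matching and the prism, then MC with $H\in\mathcal H$ and unit weights is **W[1]**-hard w.r.t. $tw(G)$.*

*Proof.* In Multicolored Clique, we are given a graph $F$ partitioned into independent sets $U_1,\dots,U_h$, and we ask for a clique of size $h$. This problem is **W[1]**-hard w.r.t. $h$ [6]. We may assume that $h\ge2$ and that any two classes are joined by an edge.

Replace the $j$-th edge of $F$ by two opposite arcs, with indices $2j-1$ and $2j$. Write $\iota(e)$ for the index of an arc $e$, $\bar e$ for its reverse, and $A_{pq}$ for the set of arcs from $U_p$ to $U_q$. Below, $(p,q)$ ranges over the ordered pairs of distinct elements of $[h]$.

*The formula.* There is a variable $x_v$ for each vertex $v$ of $F$, and there are variables $x_e,\alpha_e,\beta_e$ for each arc $e$. The clauses are:

- for each $(p,q)$, the *long clause* $\bigvee_{e\in A_{pq}}x_e$;
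- for each arc $e$, with tail $v$, the implications $x_e\Rightarrow x_v$, $x_e\Rightarrow\alpha_e$ and $x_e\Rightarrow\beta_{\bar e}$.

A satisfying assignment sets to true at least one $x_v$ in each $U_p$, and at least one $x_e$, one $\alpha_e$ and one $\beta_e$ in each $A_{pq}$. It thus has at least $K=h+3h(h-1)$ true variables. Call it *tight* if it has exactly $K$.

A tight assignment selects vertices $v_p\in U_p$ and arcs $e_{pq}\in A_{pq}$ with tail $v_p$. Its true $\alpha$- and $\beta$-variables in $A_{pq}$ are those of $e_{pq}$ and $\bar e_{qp}$, respectively. Suppose that

$$\iota(e_{pq})\ge\iota(\bar e_{qp})\quad\text{for all }(p,q).\tag{2}$$

Applying (2) to $(p,q)$ and to $(q,p)$ shows that $e_{pq}$ and $e_{qp}$ come from the same edge. Hence $v_1,\dots,v_h$ form a clique. Conversely, a clique gives a tight assignment with $e_{pq}=\bar e_{qp}$ for all $(p,q)$.

*The terminals.* Each variable $z$ has two *poles* $z^0$ and $z^1$. The poles are pairwise disjoint independent sets of size 1 or 2 in the pattern, and two poles *conflict* if a demand joins them. The poles $\alpha_e^1$ and $\beta_e^1$ are *special*. The others are *ordinary*, and are numbered from 1 to $L$. Writing $i=L+\iota(e)$, we choose the poles as follows.

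| Pattern | $j$-th ordinary pole | $\alpha_e^1$ | $\beta_e^1$ |
|---|---|---|---|
| $(\ne,0)$, $(\ne,1)$, $(\ne,2)$ | $\{a_j,b_j\}$ | $\{a_i\}$ | $\{b_i\}$ |
| $(<,1)$, $(<,2)$ | $\{a_j\}$ | $\{a_i\}$ | $\{b_i\}$ |
| $(<,0)$ | $\{a_{3j},b_{3j}\}$ | $\{a_{3i},b_{3i}\}$ | $\{a_{3i+1},b_{3i-1}\}$ |

In each of these six cases:

- **(P1)** an ordinary pole conflicts with every other pole;
- **(P2)** $\alpha_e^1$ and $\beta_{e'}^1$ do not conflict if $e=e'$, and they conflict if $\iota(e)<\iota(e')$.

For the spider, the poles are distinct single vertices of the clique $A$, so all of them conflict. The *mate* of a pole $\{a_j\}$ is $b_j$, which is adjacent to $a_j$ only. In this case we also add, for each $(p,q)$, the long clauses $\Gamma^\alpha_{pq}=\bigvee_{e\in A_{pq}}\alpha_e$ and $\Gamma^\beta_{pq}=\bigvee_{e\in A_{pq}}\beta_e$. They are implied by the other clauses.

In all seven cases, the poles of the variables of any one clause pairwise conflict. The graph $H$ is the subgraph of the pattern induced by the vertices used, so $H\in\mathcal H$.

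*The graph $G$.* It has four kinds of edges.

- *Pole edges.* The two terminals of a pole of size 2 are joined by an edge. An edge "to a pole" ends at a fixed terminal of that pole.
- *Variable edges.* For each variable $z$, a new vertex $y_z$ is joined to $z^0$ and to $z^1$.
- *Clause edges.* For each clause $\Gamma$, a new vertex $y_\Gamma$ is joined to $y_z$ and to $z^\varepsilon$, for each literal "$z=\varepsilon$" of $\Gamma$.
- *Comparison edges.* In the first six cases, for each $(p,q)$, a new vertex $y_{pq}$ is joined to $y_{\alpha_e}$ and $y_{\beta_e}$ for all $e\in A_{pq}$. For the spider, we instead add a path from $y_{\Gamma^\alpha_{pq}}$ to $y_{\Gamma^\beta_{pq}}$. Its internal vertices are, for each $e\in A_{pq}$ in increasing order of index, the mate of $\beta_e^1$ followed by the mate of $\alpha_e^1$.

Let $M=|E|+1$. The four kinds of edges have weights $M^4$, $M^3$, $M^2$ and $1$, respectively, and each edge $y_zz^0$ has an additional weight $M$. The weight of a cut then has five digits in base $M$. They count, in this order, the pole edges, variable edges, clause edges, edges $y_zz^0$ and comparison edges that are cut. The budget is the number with digits

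$$\Big(0,\ N,\ \sum_\Gamma(2|\Gamma|-2),\ K,\ R\Big).$$

Here $N$ is the number of variables. We set $R=\sum_{(p,q)}(2|A_{pq}|-2)$ in the first six cases, and $R=h(h-1)$ for the spider.

($\Rightarrow$ direction) Take a multicut within the budget. We may assume that it contains only edges between different components. We examine its digits in order.

No pole edge is cut. The two poles of a variable conflict, so each variable loses at least one edge, and hence exactly one. Thus $y_z$ lies in the component of exactly one pole $z^\varepsilon$, and we set $z=\varepsilon$.

The poles of the variables of a clause $\Gamma$ lie in different components. Hence the neighbors of $y_\Gamma$ in its own component all come from one variable. So $y_\Gamma$ keeps at most two of its clause edges, and it keeps two only if it lies with the pole of a true literal of $\Gamma$. The third digit forces this for every clause, and the assignment is satisfying. The fourth digit counts the true variables, so the assignment is tight. Consequently, at most $R$ comparison edges are cut.

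In the first six cases, every neighbor of $y_{pq}$ lies with an ordinary pole, except the two that correspond to true variables. By (P1), $y_{pq}$ keeps at most two edges, and it keeps two only if the two true special poles do not conflict. The value of $R$ forces this for every $(p,q)$, and (P2) gives (2).

For the spider, let $e=e_{pq}$ and $e'=\bar e_{qp}$. The path of $(p,q)$ starts in the component of $\alpha_e^1$ and ends in that of $\beta_{e'}^1$. It must be cut, and by the value of $R$ it is cut exactly once. The mate of $\alpha_e^1$ must lie after the cut, and the mate of $\beta_{e'}^1$ before it. Hence $\iota(e')\le\iota(e)$, which is (2). In all cases, $F$ has a clique of size $h$.

($\Leftarrow$ direction) Take the tight assignment given by a clique. Start with one part for each pole. Put $y_z$ with the pole of its value, and $y_\Gamma$ with the pole of one true literal of $\Gamma$. For each $(p,q)$, let $e=e_{pq}=\bar e_{qp}$.

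In the first six cases, merge the parts of $\alpha_e^1$ and $\beta_e^1$, and add $y_{pq}$ to the result. For the spider, split the path between the mates of $\beta_e^1$ and $\alpha_e^1$, which are consecutive, and put each half with its endpoint. No part contains a demand, and the edges between parts meet the budget.

*Treewidth.* Delete the vertices $y_{pq}$ and the vertices of the long clauses, which are at most $3h^2$ in total. The comparison edges that remain form disjoint paths. The implications form a forest on the variables, and this forest gives a tree decomposition of the rest. It has one bag for each variable $z$, holding $y_z$ and its poles. It has one bag for each implication $\Gamma$, holding $y_\Gamma$ and the bags of its two variables. Thus $tw(G)\le3h^2+O(1)$.

Finally, the weights are polynomially bounded. Replacing each edge of weight $w$ by $w$ paths of length 2 gives an equivalent instance with unit weights, and does not increase the treewidth beyond $\max(tw(G),2)$. □

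## 3. PMC with $H$ in a hereditary class

We give two algorithms in Section 3.1. We show that the second cannot be made FPT in Section 3.2, and that it cannot be extended to any further hereditary class in Section 3.3, under the usual complexity assumptions.

### 3.1. Algorithms for PMC with bounded matching number or bounded $nd(H)$

If $H$ has matching number $\nu$, then it has a vertex cover of size at most $2\nu$. Adding this cover to every bag gives

$$tw(G+H)\le tw(G)+2\nu.\tag{3}$$

PMC is FPT w.r.t. $tw(G+H)$ [3, Theorem 6], and hence w.r.t. $tw(G)+\nu$.

Now let $nd(H)=\delta$. We run the dynamic program of Section 2.2 with a different pruning rule, which counts terminals as in [3, Section 4.1]. The *signature* of a candidate $c$ at node $i$ consists of:

- its restriction to $X_i$;
- the number $u(c)$;
- the numbers $|C_s(c)\cap W|$, for each color $s$ and each class $W$ of twins.

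Twins in $Y_i$ have the same neighbors in $Z_i$. By (1), two candidates with the same signature therefore give the same value of $u(c\cup d)$ for every $d$. It suffices to keep a cheapest candidate of each signature, and there are at most $k^k(n+1)^{k\delta+2}$ signatures.

**Theorem 6.** *PMC can be solved in time $n^{O(nd(H)(tw(G)+1))}$.*

### 3.2. W[1]-hardness of PMC with complete or complete bipartite $H$

The following reduction is modeled on the use of bin packing for Critical Node Cut [11] and for Min-Max Connected Multiway Cut [12].

**Proposition 2.** *PMC with unit weights is **W[1]**-hard w.r.t. $tw(G)$, both when $H$ is complete and when $H$ is complete bipartite.*

*Proof.* Deciding whether $m$ items, with sizes given in unary, fit into $h$ bins of capacity $B$ is **W[1]**-hard w.r.t. $h$ [10]. We may assume that $h\ge2$ and, by adding items of size 1, that the total size is $hB$.

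Join $h$ bin vertices to $m$ item vertices by all possible edges, of weight 1, and set the budget to $m(h-1)$. A *token* at a vertex is a pair of terminal leaves attached to it by edges of weight $m(h-1)+1$. Each item gets as many tokens as its size, and each bin gets $L=4hB$ tokens. In the bipartite case, each token has one terminal on each side of $H$.

A component with $x$ tokens contains $\varphi(x)$ demands, where $\varphi(x)=2x^2-x$ in the complete case and $\varphi(x)=x^2$ in the bipartite case. We allow $h\varphi(L+B)$ demands to remain connected. A packing gives a solution, by keeping only the edge between each item and its bin.

Conversely, a solution cannot cut an edge of a token. If two bins lay in one component, then by superadditivity the number of connected demands would be at least

$$\varphi(2L)+(h-2)\varphi(L)\ \ge\ h\varphi(L)+2L^2\ >\ h\varphi(L)+6hLB\ \ge\ h\varphi(L+B).$$

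So the bins are separated. Each item then loses at least $h-1$ edges, and hence exactly $h-1$. This assigns the items to the bins, and by strict convexity of $\varphi$ every bin has load $B$.

We have $tw(G)\le h+1$, and unit weights are obtained as in Theorem 5. □

### 3.3. NP-hardness of PMC in trees with unbounded $nd(H)$

The idea is to divide a pattern into groups so that the number of demands between two groups is a constant plus the corresponding adjacency entry of an arbitrary graph.

**Lemma 7.** *Fix a pattern other than the matching. Let $F$ be a graph on $[N]$, with $N\ge3$, and let $M=N^2$. In polynomial time, we can find disjoint sets $T_1,\dots,T_N$ of size $2M$ in this pattern, and an integer $\gamma>2MN$, such that for all $u\ne v$,*

$$e(T_u,T_v)=\begin{cases}\gamma+1&\text{if }uv\in E(F),\\ \gamma&\text{otherwise.}\end{cases}$$

*Proof.* Take the pattern $(\bowtie,\sigma)$ of order $M(N+1)$, and divide its indices into $M$ *blocks* of $N+1$ consecutive indices. Inside a block, renumber the indices from 1 to $N+1$. If $\bowtie$ is $=$, reserve one block for each edge of $F$. Otherwise, reserve one block for each non-edge.

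Each set $T_v$ receives one vertex of $A$ and one vertex of $B$ from each block:

- in an unreserved block, $T_v$ receives $a_v$ and $b_v$;
- in the block reserved for $uv$, the set $T_u$ receives $a_2$ and $b_1$, the set $T_v$ receives $a_3$ and $b_2$, and the other sets receive the pairs $a_j,b_j$ with $4\le j\le N+1$.

Let $\kappa=0,1,2$ when $\bowtie$ is $=,<,\ne$, respectively. We count the demands between $T_u$ and $T_v$. There are $\sigma M^2$ of them inside $A$ or inside $B$. Among those joining $A$ to $B$, each unordered pair of distinct blocks contributes $2\kappa$, and each single block contributes $\kappa$.

The only exception is the block reserved for $uv$, if there is one. There the two possible demands are $a_2b_2$ and $a_3b_1$. This block contributes $\kappa+1$ if $\bowtie$ is $=$, and $\kappa-1$ otherwise.

The formula thus holds with $\gamma=(\sigma+\kappa)M^2$ in the first case, and with $\gamma=(\sigma+\kappa)M^2-1$ in the second. As the pattern is not the matching, $\sigma+\kappa\ge1$, so $\gamma\ge M^2-1>2MN$. □

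**Theorem 8.** *If $\mathcal H$ is hereditary and has unbounded neighborhood diversity, then PMC with $H\in\mathcal H$ and unit weights is **NP**-hard in trees of height 2.*

*Proof.* By (R2), $\mathcal H$ contains a pattern. If it is the matching, we apply [3, Theorem 1]. Otherwise, we reduce from the problem of deciding whether a graph $F$ on $[N]$, with $N\ge3$, has an independent set of size $h$, where $1\le h<N$.

Let $H$ be induced by the sets $T_v$ of Lemma 7. The root of $G$ has one child for each $v\in[N]$, and the children of this child are the terminals of $T_v$. Let $I$ be the total number of demands inside the sets $T_v$. We allow $N-h$ edges to be cut, and $Q=I+\gamma\binom h2$ demands to remain connected.

Given an independent set of size $h$, cutting the root edges of all other vertices leaves exactly $Q$ demands connected.

Conversely, consider a solution, and let $X$ be the set of vertices of $F$ whose root edge is kept. Then $|X|=h+j$ with $j\ge0$, and at most $j$ leaf edges are cut. Each of these disconnects fewer than $|V_H|=2MN$ demands. The number of connected demands is therefore at least

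$$I+\gamma\binom{h+j}2+|E(F[X])|-2MNj\ \ge\ Q+|E(F[X])|+j(\gamma-2MN).$$

Since $\gamma>2MN$, we get $j=0$, and $X$ is independent. □

We can now settle the combination of parameters left out of [3].

**Corollary 1.** *MC is in **XP** w.r.t. $tw(G)+tw(\bar H)$. If $\bar H$ has maximum degree at most one, then MC is **W[1]**-hard w.r.t. $tw(G)$, and PMC is **NP**-hard in trees of height 2.*

*Proof.* An induced matching of $H$ with $t$ edges gives a clique of size $t$ in $\bar H$. Thus $t\le tw(\bar H)+1$, and Proposition 1 applies. The complement of the pattern $(\ne,2)$ is a perfect matching, so Theorems 5 and 8 apply. □

## 4. GPMC with $H$ in a hereditary class

For GPMC, the classification follows from (R1) and from the arguments of [3].

**Proposition 3.** *Let $\mathcal H$ be hereditary, and consider GPMC with $H\in\mathcal H$.*

1. *If the graphs of $\mathcal H$ have a bounded number of edges, it is FPT w.r.t. $tw(G)$.*
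2. *If they have bounded matching number but an unbounded number of edges, it is weakly **NP**-hard in stars. For each fixed $tw(G)$, it has a pseudopolynomial-time algorithm and an FPTAS.*
3. *Otherwise, it is **APX**-hard in trees of height 2, with unit weights and polynomially bounded profits.*

*Proof.* 1. For each set of demands of profit at least $P$, solve the corresponding instance of MC, using (3).

2. The algorithms follow from (3) and [3, Theorems 5 and 8]. Since the graphs of $\mathcal H$ have bounded vertex covers and unboundedly many edges, some cover vertex has arbitrarily many neighbors outside the cover. Hence $\mathcal H$ contains all stars. When $G=H$ is a star, GPMC is equivalent to Minimum Knapsack [3, Theorem 2].

3. Take an instance of MC in a tree of height 2, with unit weights, whose demands form a matching with $m$ edges. By (R1), we can add demands between its terminals to obtain a graph $H'\in\mathcal H$. As in [3, Theorem 13], give profit $|E(H')|$ to the old demands and profit 1 to the new ones, and set $P=m|E(H')|$. The new demands together are worth less than one old demand. The two instances thus have the same feasible solutions, and [3, Theorem 1] applies. □

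*Proof of Theorem 1.* For MC, a class in rows 1–4 misses each of the eight patterns other than the prism from some order on, so Theorem 4 applies. Row 5 is given by Proposition 1 and Theorem 5, and row 6 by [3, Theorem 1].

For PMC, rows 1 and 2 follow from (3). A class in row 3 does not contain the matching, so by (R1) it contains all cliques or all complete bipartite graphs. Theorem 6 and Proposition 2 then apply. Rows 4 and 5 are given by Theorem 8, and row 6 is inherited from MC.

The last column is Proposition 3. □

## 5. Conclusion and open problems

Our results, and the questions they leave, are as follows.

- For a hereditary class of demand graphs, and unless **P** = **NP**, each of MC and PMC is polynomial-time solvable in unweighted trees of height 2 iff it is so in weighted graphs of every fixed treewidth. The two problems differ in this respect exactly for the classes of rows 4 and 5. Within this setting, this answers the question of Bentz and Le Bodic on cases separating MC from PMC.
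- Unless FPT = **W[1]**, MC is FPT w.r.t. $tw(G)$ exactly when the class contains no pattern but the prism. Our algorithm depends on the order of the excluded patterns through Ramsey numbers. What is the right dependence?
- For PMC, Theorem 8 gives only **NP**-hardness in rows 4 and 5. Which of these classes make PMC **APX**-hard in trees?
- Our classification allows the terminals to be placed arbitrarily, whereas $tw(G+H)$ and $tw(G+\bar H)$ constrain their placement. Is there a classification of pairs $(G,H)$ that covers both kinds of restrictions?
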